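# Width-Independent Distributed Nash Equilibrium Seeking in Monotone Games with Strategic Substitutes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Nash equilibrium seeking over a communication graph in monotone games where each player's marginal cost increases with the actions of the others. The game need not have a potential, and it may include barrier costs or hard capacities. For marginal costs of bounded degree, we give an algorithm that reaches relative accuracy $\varepsilon$ for every player in $\tilde O(1/\varepsilon)$ iterations. The number of players and the ranges of the coefficients enter only through logarithms, and no strong monotonicity or cocoercivity is needed. A lower bound shows that this rate is optimal up to logarithmic factors. For marginal costs that are not even continuous, a smoothed version takes $\tilde O(1/\varepsilon^2)$ iterations.

## 1. Introduction

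When $N$ cooperating users share a network, their rates can be chosen by solving

$$
\underset{x\ge0}{\text{maximize}}\ \ \sum_{i=1}^N U_i(x_i)\qquad\text{subject to}\ \ Ax\le\mathbf 1, \tag{1}
$$

where $A$ has nonnegative entries. For the standard utilities, (1) admits *width-independent* distributed algorithms. Their number of rounds is polynomial in $1/\varepsilon$, but only polylogarithmic in $N$ and in the range of the coefficients.

Selfish users play a game instead. Salehisadaghiani and Pavel (2016) adapted the alternating direction method of multipliers (ADMM) to Nash equilibrium (NE) seeking, in order to obtain a fast algorithm for congestion control and optical power control. Their own example shows how hard it is to guarantee speed in such applications. Its costs have poles in the action set, so no Lipschitz or cocoercivity constant is valid on that set. Near the equilibrium, the local constants deteriorate as links fill up and as users become more heterogeneous.

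Both applications have a structure that the usual analysis ignores. Actions are *strategic substitutes*: when one player does more, the others want to do less. We show that this structure and monotonicity make NE seeking width-independent. There are three obstacles.

- Width-independent methods for (1) measure progress through its objective, and a game has none.
- A player can bound how strongly others affect it, but not how strongly it affects them. Euclidean stability arguments need both bounds.
- A player's marginal cost can exceed its marginal utility by a huge factor, and truncating the gradient can destroy monotonicity.

***Related Works.*** NE seeking over a graph has been developed through ADMM (Salehisadaghiani et al., 2019), proximal methods (Bianchi et al., 2022) and operator extrapolation (Tatarenko and Nedić, 2025). The last work has an iteration count quadratic in the condition number, and a gap of order nearly $k^{-1/2}$ in merely monotone games. Nguyen-Trung et al. (2026) and Luo et al. (2026) give fast methods for distributed monotone inclusions and saddle problems. The rate bounds in this literature are polynomial in Lipschitz constants. They also measure an aggregate error, which may say little about a player with small stakes.

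Width independence originates with Luby and Nisan (1993). It was developed for linear programs by Awerbuch and Khandekar (2009), Allen-Zhu and Orecchia (2015) and others; see Diakonikolas and Kornowski (2026) for recent oracle bounds. Marašević et al. (2016) and Diakonikolas et al. (2018) extended it to $\alpha$-fair utilities, the latter with $\tilde O(\varepsilon^{-2})$ rounds for fixed $\alpha\in[0,1]$. All these results concern optimization. Our claim of novelty is for games without a potential.

Several ingredients are borrowed. Link prices follow Kelly et al. (1998), and a power penalty like ours appears in Diakonikolas et al. (2018). The usefulness of a one-sided gradient bound is known from Allen-Zhu and Orecchia (2015). Our update modifies the optimistic method (Popov, 1980; Rakhlin and Sridharan, 2013), in the form of Malitsky and Tam (2020), with a regularization similar to that of Cen et al. (2021). Lemma 3 is a level-set argument of the kind used by Bilu and Linial (2006).

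***Contributions.*** First, we give a width-independent algorithm for monotone games with strategic substitutes (Theorem 1). To our knowledge it is the first such algorithm that does not require a potential. Its guarantee holds for the last iterate and for each player separately. The main new steps are a limit on upward moves, implemented with one extra state, and an estimate showing that monotonicity controls a player's influence on the others (Lemma 4).

Second, we remove all smoothness requirements on the marginal costs, at the price of one more factor $1/\varepsilon$ (Theorem 2).

Third, we prove that every distributed algorithm needs $\Omega(\varepsilon^{-1}\log(\varepsilon N))$ rounds, even for affine marginal costs (Theorem 3).

Section 2 states the problem, Section 3 the algorithm and Section 4 the convergence proof. Section 5 covers implementation for general utilities and costs. Section 6 treats the wireless example and the lower bound, and Section 7 concludes.

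## 2. Problem Statement

The game is described by the following objects.

- $V=\{1,\dots,N\}$: the players.
- $x_i\in[0,1]$: the action of player $i$, after scaling. We write $\Omega=[0,1]^N$.
- $\mathcal L$: a set of $M\ge0$ shared resources, called links.
- $L_l(x)=\sum_iA_{li}x_i$, with $A_{li}\ge0$: the load of link $l$ as a fraction of its capacity.

Player $i$ minimizes over $x_i$ the cost

$$
J_i(x)=C_i(x)+\sum_{l:\,A_{li}>0}b_l(L_l(x))-U_i(x_i). \tag{2}
$$

We write $c_i=\partial_iC_i$ and $c=(c_i)_{i\in V}$. Each link is of one of two kinds.

- *Barrier:* $b_l'$ is an increasing bijection from $[0,1)$ onto $[0,\infty)$, and $b_l=\infty$ on $[1,\infty)$. We set $s_l=(b_l')^{-1}$.
- *Hard capacity:* $b_l=0$ on $[0,1]$ and $b_l=\infty$ beyond. We set $s_l\equiv1$.

Thus $s_l(\lambda_l)$ is the load that link $l$ accepts at price $\lambda_l$. The total marginal cost of player $i$ is

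$$
m_i(x,\lambda)=c_i(x)+\sum_lA_{li}\lambda_l .
$$

**Definition 1.** A pair $(x,\lambda)\in\Omega\times\mathbb R_+^M$ is an *$(\varepsilon,\delta)$-equilibrium* if, for every $i\in V$ and $l\in\mathcal L$,

$$
\begin{aligned}
m_i&\le e^{\varepsilon}U_i'(x_i) &&\text{unless } x_i\le\delta,\\
m_i&\ge e^{-\varepsilon}U_i'(x_i) &&\text{unless } x_i\ge1-\delta,\\
L_l&\le s_l(\lambda_l)+\varepsilon,\\
L_l&\ge s_l(\lambda_l)-\varepsilon &&\text{unless } \lambda_l\le\delta .
\end{aligned}
$$

For $\varepsilon=\delta=0$ these are the first-order conditions of an NE. With hard capacities they describe a variational generalized NE. We take $\varepsilon,\delta\in(0,1/4]$. Our bounds depend on $\delta$ only logarithmically.

Each player knows only its own cost function, including the data of the links it uses. In one round it exchanges messages with its neighbors in an undirected graph $G_C$.

**Assumption 1.** $G_C$ is connected. Players $i$ and $j$ are within distance $h$ whenever $c_i$ depends on $x_j$ or they share a link.

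One may always take $h$ to be the diameter of $G_C$.

**Assumption 2.** On $\Omega$, each $c_i$ is nonnegative and nondecreasing in every coordinate, and $(c(x)-c(x'))^T(x-x')\ge0$.

**Assumption 3.** The map $c$ is continuously differentiable and, for some $p\ge1$,

$$
\sum_jx_j\,\partial_jc_i(x)\le p\,c_i(x)\qquad\forall x\in\Omega,\ i\in V .
$$

**Assumption 4.** Each $U_i$ is concave and differentiable. The values of $U_i'$ and the nonzero $A_{li}$ lie in $[1/W,W]$, and $\log U_i'$ is $W$-Lipschitz. Moreover, $s_l(t\lambda)-s_l(\lambda)\le\log t$ for all $t\ge1$ and $\lambda\ge0$.

The players know common upper bounds on $N+M$, $W$, $p$ and $h$.

**Remark 1.** Assumption 3 holds for every polynomial of degree at most $p$ with nonnegative coefficients, however large. The condition on $s_l$ puts no upper limit on the steepness of a barrier. For example, it holds when $b_l'(L)$ is any positive multiple of $(1-L)^{-n}-1$ with $n\ge1$.

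**Remark 2.** The following games are covered and generally have no potential.

(a) *Affine games.* Let $c(x)=Gx+c^0$, with $G$ and $c^0$ entrywise nonnegative and $G+G^T\succeq0$. Here $p=1$. These are asymmetric versions of the monotone network games in Bramoullé et al. (2014). The optical power game of Pavel (2006) has the best responses of an affine game with $G\ge0$, so it is covered whenever that game is monotone.

(b) *Flow control with polynomial delays* (Altman et al., 2002). Let $C_i$ be a sum over the resources on the route of $i$. A resource with total flow $X$ contributes $x_iX^p$ times a positive coefficient of that resource, where $p\in\{1,2,3\}$. Up to this coefficient, the Jacobian of its contribution to $c$ has quadratic form

$$
pX^{p-1}\Big[|u|^2+(\mathbf 1^Tu)^2+(p-1)\frac{x^Tu}{X}\,\mathbf 1^Tu\Big],
$$

with vectors restricted to the users of the resource. This is nonnegative because $|x^Tu|\le X|u|$.

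## 3. Distributed Width-Independent Algorithm

Until Section 5 the utilities are linear: $U_i'\equiv w_i$. Let $\eta_0\le10^{-6}$ be a sufficiently small absolute constant, and set

$$
Z=\frac{(N+M)Wp}{\eta_0\varepsilon\delta},\qquad \Lambda=50\log Z,\qquad P=p+\Lambda,\qquad K=200P\Lambda,
$$

$$
\eta=\frac{\eta_0}{P\Lambda},\qquad \sigma=\frac{\varepsilon}{8\Lambda},\qquad \tau=Z^{-3},\qquad H=4W^2 .
$$

Players and links are both called *agents*. Agent $a$ has a variable $y_a\in[e^{-\Lambda},1]$, and we call $e^{-\Lambda}$ the *floor*. Let $Y$ be the product of these intervals. Actions and prices are

$$
x_i=\tau+(1-\tau)y_i,\qquad \lambda_l=H\big(\tau+(1-\tau)y_l\big). \tag{3}
$$

In particular, $x_i\ge y_i$ and $\lambda_l\ge Hy_l$. With the penalty $\psi(L)=2KW^2(L/2)^P$, define the signals

$$
\begin{aligned}
\Phi_i(y)&=\frac1{2w_i}\Big(m_i(x,\lambda)+\sum_lA_{li}\psi(L_l)\Big)+\frac{y_i^\sigma}{2}, && i\in V,\\
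\Phi_l(y)&=\frac14\big(3+s_l(\lambda_l)-L_l+y_l^\sigma\big), && l\in\mathcal L .
\end{aligned} \tag{4}
$$

Each agent tries to bring its signal to $1$.

1- ***Initialization Step:*** Each agent sets $y_a(0)=e^{-\Lambda}$. It also keeps a state $q_a$, initialized as $q_a(0)=g_a(0)$ with $g_a$ defined below.

2- ***Communication Step:*** The players relay the actions $x_j(k)$ for $h$ rounds. A message contains at most $N$ actions. Every user of a link runs its own copy of that link's agent. The copies stay identical, so prices are never transmitted.

3- ***Action Update Step:*** Each agent computes

$$
\begin{aligned}
g_a(k)&=\min\{\Phi_a(y(k)),\,K\},\\
d_a(k)&=\min\{1+q_a(k)-2g_a(k),\,10\},\\
y_a(k+1)&=T_{[e^{-\Lambda},1]}\big[y_a(k)\,e^{\eta d_a(k)}\big],\\
q_a(k+1)&=q_a(k)+1-g_a(k)-d_a(k),
\end{aligned} \tag{5}
$$

where $T$ denotes projection onto the interval.

Without the limit $10$ we would have $q_a(k+1)=g_a(k)$, and (5) would be an optimistic multiplicative update. The limit forces increases to be slow, and $q_a$ stores the postponed part. Decreases may be fast.

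## 4. Convergence Proof

**Theorem 1.** Let Assumptions 1–4 hold. Run (5), with the splitting of Section 5.1 if the utilities are not linear. Then $(x(k),\lambda(k))$ is an $(\varepsilon,\delta)$-equilibrium for every $k\ge k_0$, where

$$
k_0=O\Big(\frac{(p+\Lambda)\Lambda^3}{\varepsilon}\Big),\qquad \Lambda=O\Big(\log\frac{(N+M)Wp}{\varepsilon\delta}\Big),
$$

with absolute implied constants. An iteration takes $h$ rounds and one evaluation of each $c_i$.

This section proves the theorem for linear utilities. We write $\lesssim$ for an inequality up to an absolute constant independent of $\eta_0$.

### 4.1 Properties of the signals

For a player $i$, Assumptions 2 and 3 give

$$
\Phi_i>0,\qquad \partial_a\Phi_i\ge0\ \ \forall a,\qquad \sum_ay_a\partial_a\Phi_i\le P\Phi_i . \tag{6}
$$

Integrating along a segment in logarithmic coordinates, we obtain for $y,y'\in Y$ and $\xi\ge0$ that

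$$
y'\le e^{\xi}y\ \Longrightarrow\ \Phi_i(y')\le e^{P\xi}\Phi_i(y). \tag{7}
$$

Put $\rho_i=2w_i$, $\rho_l=4H$ and $R=\sum_a\rho_a$. Then $R\le Z^3\min_a\rho_a$. Let $D(u,y)=u\log(u/y)-u+y$. For $u,y\in Y$,

$$
\sum_a\rho_a\big(\Phi_a(y)-\Phi_a(u)\big)(y_a-u_a)\ge\frac\sigma8\sum_a\rho_aD(u_a,y_a). \tag{8}
$$

Indeed, the terms coupling prices and loads cancel between players and links. The terms from $c$, $\psi$ and $s_l$ are nonnegative. The remaining terms are at least $\frac14\sum_a\rho_a(y_a^\sigma-u_a^\sigma)(y_a-u_a)$, and

$$
(y_a^\sigma-u_a^\sigma)(y_a-u_a)\ge\sigma e^{-\sigma\Lambda}(y_a-u_a)\log\frac{y_a}{u_a}\ge\frac\sigma2D(u_a,y_a).
$$

The first lemma shows that truncation at $K$ only affects players who are already at the floor.

**Lemma 1.** For every $k$:

(a) if a player has $\Phi_i(y(k))\ge K$, then $y_i(k)=y_i(k+1)=e^{-\Lambda}$;

(b) every player has $g_i,q_i\in[0,K]$ and $g_i-q_i\le10\eta Pg_i$;

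(c) every link has $L_l<2$ and $g_l,q_l\in[0,2]$.

*Proof.* By (5),

$$
q_a(k+1)=\max\{g_a(k),\ q_a(k)-g_a(k)-9\}. \tag{9}
$$

Hence $q_i\in[0,K]$. Since $y(k+1)\le e^{10\eta}y(k)$, (7) gives

$$
g_i(k+1)\le e^{10\eta P}g_i(k)\le e^{10\eta P}q_i(k+1).
$$

Together with $q_i(0)=g_i(0)$, this proves (b).

For (a), let $n=\lfloor1/(40\eta P)\rfloor\ge1/(50\eta P)$. For $\max\{0,k-n\}\le j\le k$, (7) gives $g_i(j)\ge e^{-1/4}K\ge3K/4$. Therefore $d_i(j)\le1+K-3K/2\le-K/4$. If $k<n$, the player has never left the floor. Otherwise these steps have brought it to the floor by time $k$, because $n\eta K/4\ge\Lambda$. It stays there at time $k+1$ since $d_i(k)<0$.

For (c), suppose $L_l\ge2$. Each user of $l$ then has $\Phi_i\ge A_{li}\psi(2)/(2w_i)\ge K$. By (a), it has $x_i\le2\tau$. Thus $L_l\le2NW\tau<2$, a contradiction. The bounds on $g_l$ and $q_l$ follow from (4) and (9). ∎

### 4.2 An energy for each agent

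Fix $k$, and let a prime denote a value at time $k+1$. Write $\bar v=\min\{v,4\}$. For each agent define

$$
t=\frac1\eta\log\frac{y'}y,\qquad r=q-g,\qquad \gamma=\bar g'-\bar g,
$$

$$
\alpha=(q-2)_+,\qquad \beta=(g-2)_+,\qquad E=\alpha^2+(\bar q-\bar g)^2 .
$$

The actual step $t$ lies between $0$ and $d$. In particular, $t\le10$ and $\eta|t|\le2\eta K\le1/3$. Put $\nu=e^{11\eta}$.

The next lemma bounds the prediction error $r$ using only the change $\gamma$ of the signal below the constant level $4$.

**Lemma 2.** Each agent satisfies $r^2\le2E$ and

$$
2|r||t|-\frac{t^2}3+12(\nu E'-E)\le24\gamma^2-\frac{|t|(|t|+\beta)}{30}+K^2\,\mathbb 1\{y'=e^{-\Lambda}\}. \tag{10}
$$

*Proof.* We have $|r|\le|\bar q-\bar g|+|(q-4)_+-(g-4)_+|$. The last term is at most $|\alpha-\beta|$.

It is also at most $\alpha$. This is clear if $q\ge g$ or $g\le4$. Otherwise the agent is a player, and Lemma 1(b) gives $g-q\le g/100\le q-2$. Hence $r^2\le2E$.

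*Case 1: $1+q-2g>10$.* Here $q>9+2g$, $0\le t\le10$, $|r|\le q$ and $\beta\le q/2$. By (9), $q'\le q-9$. Thus $\alpha-\alpha'\ge7$ and $\alpha^2-\alpha'^2\ge7\alpha\ge5.4q$. It follows that

$$
E'\le\alpha'^2+16\le\alpha^2-3.6q .
$$

Also $(\nu-1)E'\le(\nu-1)Kq\le q/2$, so $\nu E'-E\le-3q$. The left side of (10) is at most $-16q-t^2/3$, and the right side is at least $-(t^2+5q)/30$.

*Case 2: $d=1+q-2g\le10$.* Here $q'=g$ and $E'=\beta^2+\gamma^2$. Moreover,

$$
2|r||t|\le\frac{t^2}6+6r^2\le\frac{t^2}6+12(\bar q-\bar g)^2+12(\alpha-\beta)^2 .
$$

The left side of (10) is therefore at most $24\gamma^2-t^2/6+12\beta\Delta$, where $\Delta=(\nu-1)\beta+2(\beta-\alpha)$. It remains to show that

$$
12\beta\Delta+\frac{|t|\beta}{30}\le\frac{2t^2}{15}+K^2\,\mathbb 1\{y'=e^{-\Lambda}\}. \tag{11}
$$

This is trivial if $\beta=0$. Otherwise $g>2$, the agent is a player, and $\Delta\le(\nu-1)g+2(g-q)$.

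If $q\ge1.1g$, then $\Delta\le-(q-g)\le-q/11$ and $|t|\le|d|\le q$. The left side of (11) is then negative.

If $q<1.1g$, then $d\le-0.4g$, and Lemma 1(b) gives $\Delta\le10^{-4}g$. When $y'$ is above the floor, we have $t=d$ and $\beta\le g\le2.5|t|$, so the left side of (11) is at most $0.1t^2$. When $y'$ is at the floor, it is at most $K^2$, because $g\le K$ and $|t|\le2K$. ∎

### 4.3 Monotonicity controls the coupling

**Lemma 3.** Let $B$ be a square matrix with nonnegative entries and $u^TBu\ge0$ for all $u$. Let $\omega_i>0$, and suppose $\sum_jB_{ij}\le b\,\omega_i$ for all $i$ in a set $I$. Then every $u\ge0$ supported on $I$ satisfies

$$
u^TBu\le b\Big(1+\frac14\log\frac{\sum_i\omega_i}{\min_i\omega_i}\Big)\sum_i\omega_iu_i^2 .
$$

*Proof.* The function $|u|_B=(u^TBu)^{1/2}$ is a seminorm. Number $I$ so that $u_1\ge\dots\ge u_n$, and put $u_{n+1}=0$, $S_0=0$ and $S_j=\omega_1+\dots+\omega_j$. The indicator of $\{1,\dots,j\}$ has seminorm at most $\sqrt{bS_j}$. Hence

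$$
|u|_B\le\sqrt b\sum_j(u_j-u_{j+1})\sqrt{S_j}=\sqrt b\sum_ju_j\big(\sqrt{S_j}-\sqrt{S_{j-1}}\big).
$$

For $j\ge2$,

$$
\big(\sqrt{S_j}-\sqrt{S_{j-1}}\big)^2=\Big(\int_{S_{j-1}}^{S_j}\frac{dS}{2\sqrt S}\Big)^2\le\frac{\omega_j}4\log\frac{S_j}{S_{j-1}} .
$$

For $j=1$ the left side equals $\omega_1$. The Cauchy–Schwarz inequality finishes the proof. ∎

From now on, $\omega_a=\rho_ay_a(k)$ and $\|u\|^2=\sum_a\omega_au_a^2$. For these weights, the logarithm in Lemma 3 is at most $2\Lambda$.

**Lemma 4.** At every iteration, $\ \|\gamma\|^2\lesssim\eta_0\sum_a\omega_a|t_a|(|t_a|+\beta_a)$.

*Proof. Links.* By (4) and Assumption 4,

$$
|\gamma_l|\lesssim\eta|t_l|+\eta\sum_iA_{li}y_i|t_i| .
$$

Since $\sum_iA_{li}y_i\le L_l<2$, we get $\gamma_l^2\lesssim\eta^2\big(t_l^2+\sum_iA_{li}y_it_i^2\big)$. If $t_i\ne0$, Lemma 1(a) gives

$$
\sum_l\omega_lA_{li}\le4\sum_lA_{li}\lambda_l\le4\rho_i\Phi_i\le4\rho_iK .
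$$

Therefore $\sum_l\omega_l\gamma_l^2\lesssim\eta^2K\|t\|^2\lesssim\eta_0\|t\|^2$.

*Players.* Consider the path $y_a^\theta=y_ae^{\theta\eta t_a}$, $0\le\theta\le1$, and write $\phi_i(\theta)=\Phi_i(y^\theta)$. Along it, $\rho_ay_a^\theta\in[\omega_a/2,2\omega_a]$, and $\phi_i(\theta)\le2\phi_i(0)$ by (7). For players $i,j$ define

$$
B_{ij}=\rho_i\,y_i^\theta\,\partial_j\Phi_i(y^\theta)\,y_j^\theta .
$$

By (6) and (8), $B$ has nonnegative entries and a nonnegative quadratic form. Its row $i$ sums to at most $2P\omega_i\phi_i(\theta)$.

Let $z=(|t_i|)_{i\in V}$ and $I=\{i\in V:\phi_i(\theta)\le4\}$. For $i\in I$ put

$$
u_i=\frac{(Bz)_i}{\omega_i},\qquad v_i=\frac1{\rho_i}\sum_lA_{li}Hy_l^\theta|t_l| ,
$$

and set $u_i=v_i=0$ for $i\notin I$. These bound the effects of the players' moves and of the links' moves, respectively. Differentiating $\min\{\phi_i,4\}$ gives

$$
|\gamma_i|\le2\eta\int_0^1(u_i+v_i)\,d\theta . \tag{12}
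$$

For $i\in I$ we have $\rho_i^{-1}\sum_lA_{li}Hy_l^\theta\le\phi_i(\theta)\le4$. Cauchy–Schwarz then gives $\omega_iv_i^2\lesssim y_i\sum_lA_{li}\omega_lt_l^2$. Summing over $i$ and using $L_l<2$, we obtain $\|v\|^2\lesssim\|t\|^2$.

For $u$, nonnegativity of the entries and Lemma 3 give

$$
\|u\|^2=u^TBz\le u^T(B+B^T)z\le2|u|_B|z|_B\lesssim\sqrt{P\Lambda}\,\|u\|\,|z|_B .
$$

Thus

$$
\|u\|^2\lesssim P\Lambda\,|z|_B^2 . \tag{13}
$$

Split $z=z^\circ+z^\bullet$, where $z^\circ$ is supported on the players with $g_j\le4$ and $z^\bullet$ on the others. Lemma 3 gives $|z^\circ|_B^2\lesssim P\Lambda\|t\|^2$.

For $z^\bullet$ we use the limit on upward moves. Every agent has $|t_a|\le20-t_a$. By (6),

$$
(Bz)_j\le2\omega_j\sum_ay_a^\theta\,\partial_a\Phi_j(y^\theta)\,(20-t_a)\le2\omega_j\Big(20P\phi_j(\theta)-\frac1\eta\frac{d\phi_j}{d\theta}\Big).
$$

If $z_j^\bullet\ne0$, Lemma 1(a) shows that $\phi_j(0)=g_j\le2\beta_j$. Since $\phi_j(1)\ge0$, integration gives $\int_0^1(Bz)_j\,d\theta\lesssim\omega_j\beta_j/\eta$. As $|z^\bullet|_B^2\le\sum_jz_j^\bullet(Bz)_j$, we conclude that

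$$
\int_0^1|z|_B^2\,d\theta\lesssim P\Lambda\|t\|^2+\frac1\eta\sum_j\omega_j|t_j|\beta_j .
$$

Combining this with (12) and (13) yields

$$
\sum_{i\in V}\omega_i\gamma_i^2\lesssim(\eta P\Lambda)^2\|t\|^2+\eta P\Lambda\sum_j\omega_j|t_j|\beta_j .
$$

Since $\eta P\Lambda=\eta_0$, the lemma follows. ∎

We now fix $\eta_0$ so small that Lemma 4 gives

$$
24\|\gamma\|^2\le\frac1{30}\sum_a\omega_a|t_a|(|t_a|+\beta_a). \tag{14}
$$

### 4.4 Contraction

Since $\Phi$ is continuous and $Y$ is compact and convex, there is $y^*\in Y$ with

$$
\sum_a\rho_a(\Phi_a(y^*)-1)(y_a-y_a^*)\ge0\qquad\forall y\in Y. \tag{15}
$$

Whenever $g_a<\Phi_a$, Lemma 1 shows that $y_a$ is at the floor, so $y_a\le y_a^*$. Thus (8) and (15) give, at every iteration,

$$
\sum_a\rho_a(g_a-1)(y_a-y_a^*)\ge\frac\sigma8\sum_a\rho_aD(y_a^*,y_a). \tag{16}
$$

Define

$$
\Psi_a=D(y_a^*,y_a)+\eta r_a(y_a-y_a^*)+12\eta^2y_aE_a,\qquad \Psi=\sum_a\rho_a\Psi_a .
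$$

We drop the index on the variables of a single agent. Fenchel's inequality reads $\xi(y^*-y)\le D(y^*,y)+y(e^\xi-1-\xi)$. Apply it with $\xi=\pm2\eta r$, for which $e^\xi-1-\xi\le\xi^2$. Using $r^2\le2E$, we get

$$
\tfrac12D(y^*,y)\le\Psi_a\le\tfrac32D(y^*,y)+16\eta^2yE . \tag{17}
$$

The projection in (5) implies $(d-t)(y'-y^*)\ge0$, and the update of $q$ says that $d=r-r'-(g'-1)$. Hence

$$
\begin{aligned}
\eta(g'-1)(y'-y^*)&\le\Big(\log\frac y{y'}+\eta r-\eta r'\Big)(y'-y^*)\\
&=D(y^*,y)-D(y^*,y')-D(y',y)\\
&\quad+\eta r(y-y^*)-\eta r'(y'-y^*)+\eta r(y'-y).
\end{aligned}
$$

Since $\eta|t|\le1/3$, we have $D(y',y)\ge\eta^2yt^2/3$ and $|y'-y|\le2\eta y|t|$. Also $(1+\eta)y'\le\nu y$. Therefore

$$
\Psi_a'+\eta(g'-1)(y'-y^*)+12\eta^3y'E'\le\Psi_a+\eta^2y\Big[2|r||t|-\frac{t^2}3+12(\nu E'-E)\Big].
$$

Multiply by $\rho_a$ and sum over the agents. By (10) and (14), only the floor terms remain from the brackets. They total at most $e^{-\Lambda}R$, because $y\le2y'$ and $2\eta^2K^2\le1$. Applying (16) and (17) on the left gives

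$$
\Big(1+\frac{\eta\sigma}{12}\Big)\Psi(k+1)\le\Psi(k)+e^{-\Lambda}R . \tag{18}
$$

Initially $r=0$ and $\Psi(0)\le(\Lambda+2)R$. Let $k_0=\lceil24\Lambda/(\eta\sigma)\rceil$, which has the order claimed in the theorem. For $k\ge k_0$, using $\Lambda\le Z$ and $P\le2Z$,

$$
\Psi(k)\le e^{-\Lambda}R\Big(\Lambda+2+\frac{12}{\eta\sigma}\Big)\le200Z^{-46}R .
$$

On $(0,1]$ we have $(y-u)^2\le2D(u,y)$. With (17) and $R\le Z^3\min_a\rho_a$, this yields

$$
|y_a(k)-y_a^*|\le Z^{-21}\qquad\text{for all } a \text{ and all } k\ge k_0. \tag{19}
$$

### 4.5 The equilibrium conditions

We first examine $y^*$, applying (15) one coordinate at a time.

For a link with $y_l^*<1$, we get $L_l\le s_l(\lambda_l)$. If $y_l^*=1$, then $\lambda_l=H$, so every user of $l$ has $\Phi_i\ge2$ and is at the floor. In that case $L_l\le2NW\tau\le\varepsilon/8$. If $y_l^*$ is above the floor, then $s_l(\lambda_l)-L_l\le1-(y_l^*)^\sigma\le\varepsilon/8$.

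In particular, all loads at $y^*$ are below $3/2$. Hence $\psi(L_l)\le2KW^2(3/4)^\Lambda\le Z^{-9}$, and $\sum_lA_{li}\psi(L_l)\le\varepsilon w_i/8$. For a player it follows that

$$
m_i\le(1+\varepsilon/8)w_i\ \text{ if } y_i^*>e^{-\Lambda},\qquad m_i\ge(1-\varepsilon/8)w_i\ \text{ if } y_i^*<1 .
$$

Now let $k\ge k_0$. By (3) and (19), each action and price is within a factor $\exp(Z^{-18})$ of its value at $y^*$. Thus $m_i$ changes by a factor of at most $\exp(pZ^{-18})$, while $L_l$ and $s_l(\lambda_l)$ change by at most $3Z^{-18}$. The inequalities above therefore hold at time $k$ with the tolerances of Definition 1.

It remains to check the exceptions. If $y_a^*$ is at the floor, the corresponding action or price at time $k$ is at most $3H\tau\le\delta$. If $y_i^*=1$, then $x_i(k)\ge1-\delta$. This proves Theorem 1 for linear utilities. ∎

**Remark 3.** Without links, and for fixed parameters, the algorithm is unchanged when each $J_i$ is multiplied by its own positive constant. It is then enough that the assumptions hold after some such rescaling, as in Rosen (1965). The players need not know the constants.

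## 5. Implementation of the Algorithm

### 5.1 Concave utilities

Over $[0,1]$, $\log U_i'$ falls by some amount $F_i\le2\log W$. Player $i$ cuts $[0,1]$ into $\max\{1,\lceil4F_i/\varepsilon\rceil\}$ intervals with equal falls. Each fall is at most $\varepsilon/4$, and each interval has length $\ell_{in}\ge\varepsilon/(8W)$.

The player simulates one agent $x_{in}\in[0,1]$ for each interval and plays $x_i=\sum_n\ell_{in}x_{in}$. That agent has marginal cost $\ell_{in}c_i(x)$ and link coefficients $\ell_{in}A_{li}$. Its utility is linear with slope $\ell_{in}U_i'(v_{in})$, where $v_{in}$ is the right endpoint of the interval.

The split game satisfies Assumptions 2–4 with the same $p$, and with $8W^2/\varepsilon$ in place of $W$. We solve it to accuracy $(\varepsilon/4,\delta')$, where $\delta'=\min\{\delta,\varepsilon/(2W)\}$. This changes $\Lambda$ by at most a constant factor.

> **Algorithm 1** (player $i$)
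>
> 1. Split the utility. Create one agent for each interval and one for each link used.
> 2. Set all variables $y_a$ to the floor.
> 3. For $k=0,1,2,\dots$:
>    - form $x_i(k)$ and relay actions for $h$ rounds;
>    - evaluate $c_i(x(k))$ and the loads of the links used;
>    - compute the signals (4) of the split game and apply (5), with $q_a(0)=g_a(0)$.

*End of the proof of Theorem 1.* The link conditions carry over unchanged.

Suppose $x_i>\delta$, and let $n$ be the last interval with $x_{in}>\delta'$. Then $x_i\le v_{in}+\delta'$, so

$$
m_i\le e^{\varepsilon/4}U_i'(v_{in})\le e^{\varepsilon/4+W\delta'}U_i'(x_i)\le e^\varepsilon U_i'(x_i).
$$

Suppose $x_i<1-\delta$, and let $v$ be the left endpoint of the first interval with $x_{in}<1-\delta'$. Then $x_i\ge v-\delta'$, so

$$
m_i\ge e^{-\varepsilon/2}U_i'(v)\ge e^{-\varepsilon}U_i'(x_i). \qquad ∎
$$

### 5.2 Nonsmooth marginal costs

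Under strategic substitutes, averaging along a single ray smooths a marginal cost in all $N$ variables. Each player can perform this one-dimensional integration without communication.

**Theorem 2.** Let Assumptions 1 and 4 hold, and let $c$ satisfy Assumption 2 on $(0,\infty)^N$. No continuity is required. Suppose $c_i(t\mathbf 1)\le Wt^{p_0}$ for all $i$ and all $t\ge1$, where $p_0\ge0$. Define

$$
\tilde c(x)=\int_1^\infty c(tx)\,p\,t^{-p-1}dt,\qquad p=2p_0+\frac2\varepsilon\log\frac{2W^2}\varepsilon .
$$

Then, for all $x\in(0,1]^N$,

$$
c_i(x)\le\tilde c_i(x)\le c_i(e^\varepsilon x)+\varepsilon U_i'(x_i). \tag{20}
$$

When Algorithm 1 is run with $\tilde c$, every iterate after the first $O\big((p_0+\Lambda/\varepsilon)\Lambda^3/\varepsilon\big)$ is an $(\varepsilon,\delta)$-equilibrium for $\tilde c$.

*Proof.* The first inequality in (20) holds because $c_i$ is nondecreasing. The range $t\le e^\varepsilon$ contributes at most $c_i(e^\varepsilon x)$ to the integral. The rest contributes at most

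$$
\frac{Wp}{p-p_0}e^{-(p-p_0)\varepsilon}\le2We^{-p\varepsilon/2}\le\frac\varepsilon W .
$$

This proves (20).

Each map $x\mapsto c(tx)$ satisfies Assumption 2, and hence so does $\tilde c$. For $\xi\ge1$, a change of variable gives

$$
\tilde c(\xi x)=\xi^p\int_\xi^\infty c(tx)\,p\,t^{-p-1}dt\le\xi^p\tilde c(x).
$$

Thus $x'\le\xi x$ implies $\tilde c(x')\le\xi^p\tilde c(x)$. In particular, $\tilde c$ is continuous.

Average $\tilde c(x+u)$ against a smooth probability density in $u$, supported in a small cube inside $(0,\infty)^N$. This preserves Assumption 2. It also preserves the last implication, because $x'\le\xi x$ gives $x'+u\le\xi(x+u)$. The averaged maps are smooth, so they satisfy Assumption 3, and Theorem 1 applies to them with common parameters.

As the cube shrinks to the origin, these maps converge to $\tilde c$ uniformly on $[\tau,1]^N$. The updates (5) are continuous, so each iterate converges. The conditions of Definition 1 are closed, and therefore hold in the limit. ∎

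## 6. The Wireless Example and a Lower Bound

### 6.1 The wireless ad-hoc network game

In the example of Salehisadaghiani and Pavel (2016), user $i$ sends a flow $f_i\in[0,F]$ along a route $R_i$ and pays

$$
J_i=\sum_{l\in R_i}\frac{\kappa}{Q_l-\sum_{j:\,l\in R_j}f_j}-\chi_i\log(1+f_i). \tag{21}
$$

We take the cost to be infinite when a capacity $Q_l$ on the route is reached. This particular game has a potential. Adding the quadratic or cubic delays of Remark 2(b) generally destroys the potential, while Theorem 1 continues to apply. For (21), the guarantee takes a simple form.

**Corollary 1.** Let $F$, $\kappa$, $Q_l$ and $\chi_i$ lie in $[1/W_0,W_0]$. After $O\big(\varepsilon^{-1}\log^4((N+M)W_0/\varepsilon)\big)$ iterations and a local rounding, the flows form an exact NE of (21) for parameters satisfying $|Q_l'/Q_l-1|\le2\varepsilon$ and $|\log(\chi_i'/\chi_i)|\le2\varepsilon$.

*Proof.* Put $x_i=f_i/F$ and $A_{li}=F/Q_l$ for $l\in R_i$. Take

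$$
b_l(L)=\frac\kappa{Q_l}\Big(\frac1{1-L}-L\Big),\qquad c_i=\sum_l\frac{A_{li}\kappa}{Q_l},\qquad s_l(\lambda)=1-\Big(1+\frac{Q_l\lambda}\kappa\Big)^{-1/2}.
$$

Assumptions 2–4 hold with $p=1$ and $W=2W_0^2$. Choose $\delta=\varepsilon/(NW)$. If $\lambda_l\le\delta$, then $s_l(\lambda_l)\le\varepsilon$. Hence an $(\varepsilon,\delta)$-equilibrium has $|L_l-s_l(\lambda_l)|\le\varepsilon$ on every link.

Round each action within $\delta$ of an endpoint to that endpoint, and call the new loads $\hat L_l$. Each load and each $\log U_i'$ changes by at most $\varepsilon$. Set $Q_l'=Q_l(1+\hat L_l-s_l(\lambda_l))$. The spare capacity is then $Q_l(1-s_l(\lambda_l))>0$, and the derivative in $x_i$ of the barrier terms in (21) is exactly $m_i(x,\lambda)$.

By Definition 1, changing $\chi_i$ by a factor within $e^{\pm2\varepsilon}$ makes the first-order condition of user $i$ exact. This condition is sufficient because $J_i$ is convex in $f_i$. ∎

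### 6.2 Optimality

**Theorem 3.** Let $\varepsilon\le1/32$, $\delta\le1/4$ and $n\ge1$. There are two games on one graph, with $N\le e^{32\varepsilon n}/\varepsilon$ players, that satisfy Assumptions 1–4 with $M=0$, $h=p=1$ and $W=2$, and have the following property. Any algorithm that finds an $(\varepsilon,\delta)$-equilibrium of each game with probability above $1/2$ needs at least

$$
n\ge\frac{\log(\varepsilon N)}{32\varepsilon}
$$

rounds, even with unlimited messages and local computation.

*Proof.* Let $\zeta=1+16\varepsilon\le3/2$. Arrange the players in levels $j=0,\dots,n$, with $N_j=\lceil\zeta^{2(n-j)}\rceil$ players at level $j$. Join consecutive levels completely. Then $N\le2\zeta^{2n+2}/(\zeta^2-1)\le e^{32\varepsilon n}/\varepsilon$.

Let $\bar x_j$ be the mean action at level $j$, and let $\mu_j=\zeta^{2(n-j)}/N_j\in[1/2,1]$. A player $i$ at level $j$ has

$$
c_i(x)=\mu_j(x_i+\zeta\bar x_{j-1}),\qquad U_i'\equiv\mu_j\frac{1+\zeta}2 .
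$$

Here $\bar x_{-1}$ is a constant, equal to $0$ in one game and to $1$ in the other.

To check monotonicity in a direction $u$, put $v_j=\zeta^{n-j}\bar u_j$ and $v_{-1}=0$. The quadratic form of the Jacobian is at least $\sum_{j=0}^n(v_j^2+v_jv_{j-1})\ge0$. The other assumptions are immediate.

Consider an $(\varepsilon,\delta)$-equilibrium. If $\bar x_{j-1}\ge3/4$, each player at level $j$ has either $x_i\le\delta\le1/4$ or

$$
x_i\le e^\varepsilon\frac{1+\zeta}2-\frac{3\zeta}4\le\frac12-\frac\zeta4+\frac{5\varepsilon}2\le\frac14 .
$$

If $\bar x_{j-1}\le1/4$, each such player has either $x_i\ge1-\delta\ge3/4$ or

$$
x_i\ge e^{-\varepsilon}\frac{1+\zeta}2-\frac\zeta4\ge\frac12+\frac\zeta4-\frac{5\varepsilon}4\ge\frac34 .
$$

By induction, the single player at level $n$ must output at most $1/4$ in one game and at least $3/4$ in the other. The games differ only at level $0$, which is at distance $n$ from that player. After fewer than $n$ rounds its output has the same distribution in both games. It therefore cannot succeed in each with probability above $1/2$. ∎

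**Remark 4.** Monotonicity cannot be dropped from Theorem 1. Take one player per level and $\mu_j=1$ in this construction. Every other assumption still holds, and the same argument shows that $N-1$ rounds are needed.

## 7. Conclusions

Width-independent convergence does not require an objective function. In monotone games with strategic substitutes and marginal costs of bounded degree, every player reaches relative accuracy $\varepsilon$ in $\tilde O(1/\varepsilon)$ iterations, even with barriers or hard capacities. When interacting players are neighbors, this number of rounds is optimal up to logarithms.

The algorithm is synchronous and uses a prescribed starting point. Its constants have not been optimized, and we make no claim about its practical speed. For nonsmooth marginal costs, we do not know whether the factor $\varepsilon^{-2}$ in Theorem 2 can be reduced to $\varepsilon^{-1}$.

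## References

Allen-Zhu, Z. and Orecchia, L. (2015). Using optimization to break the epsilon barrier. *SODA*.

Altman, E., Başar, T., Jiménez, T. and Shimkin, N. (2002). Competitive routing in networks with polynomial costs. *IEEE Trans. Automatic Control*.

Awerbuch, B. and Khandekar, R. (2009). Stateless distributed gradient descent for positive linear programs. *SIAM J. Computing*.

Bianchi, M., Belgioioso, G. and Grammatico, S. (2022). Fast generalized Nash equilibrium seeking under partial-decision information. *Automatica*. arXiv:2003.09335.

Bilu, Y. and Linial, N. (2006). Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*.

Bramoullé, Y., Kranton, R. and D'Amours, M. (2014). Strategic interaction and networks. *American Economic Review*.

Cen, S., Wei, Y. and Chi, Y. (2021). Fast policy extragradient methods for competitive games with entropy regularization. *NeurIPS*.

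Diakonikolas, J., Fazel, M. and Orecchia, L. (2018). Width-independence beyond linear objectives: distributed fair packing and covering algorithms. arXiv:1808.02517.

Diakonikolas, J. and Kornowski, G. (2026). Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805.

Kelly, F., Maulloo, A. and Tan, D. (1998). Rate control for communication networks: shadow prices, proportional fairness and stability. *J. Operational Research Society*.

Luby, M. and Nisan, N. (1993). A parallel approximation algorithm for positive linear programming. *STOC*.

Luo, R., Rodomanov, A. and Stich, S. U. (2026). Efficient gradient methods for distributed saddle problems. arXiv:2605.18604.

Malitsky, Y. and Tam, M. K. (2020). A forward-backward splitting method for monotone inclusions without cocoercivity. *SIAM J. Optimization*.

Marašević, J., Stein, C. and Zussman, G. (2016). A fast distributed stateless algorithm for α-fair packing problems. *ICALP*.

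Nguyen-Trung, N., Necoara, I. and Tran-Dinh, Q. (2026). Distributed fast fixed-point algorithms for composite monotone inclusions over networks. arXiv:2609.14953.

Pavel, L. (2006). A noncooperative game approach to OSNR optimization in optical networks. *IEEE Trans. Automatic Control*.

Popov, L. D. (1980). A modification of the Arrow–Hurwicz method for search of saddle points. *Mathematical Notes*.

Rakhlin, A. and Sridharan, K. (2013). Optimization, learning, and games with predictable sequences. *NeurIPS*.

Rosen, J. B. (1965). Existence and uniqueness of equilibrium points for concave N-person games. *Econometrica*.

Salehisadaghiani, F. and Pavel, L. (2016). Distributed Nash equilibrium seeking via the alternating direction method of multipliers. arXiv:1612.00414.

Salehisadaghiani, F., Shi, W. and Pavel, L. (2019). Distributed Nash equilibrium seeking under partial-decision information via the alternating direction method of multipliers. *Automatica*. arXiv:1707.01965.

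Tatarenko, T. and Nedić, A. (2025). Fast distributed Nash equilibrium seeking in monotone games. arXiv:2507.11703.
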